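\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}
\title{Step-size thresholds for the parallel furthest-point method in coupled equilibrium and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parallel method that computes a relaxed step for each of $N$ problems and keeps the step that goes furthest. Our problems are coupled: they are the $N$ block equations of a $q$-contraction on a product of closed convex subsets of Hilbert spaces, as in a strongly monotone Nash game. Put $\kappa=(1-q^2)^{-1/2}$. We prove linear convergence whenever the constant relaxation parameter is at most $(40N\kappa^2)^{-300\min\{N,\kappa\}}$. Conversely, when $N$ and $\kappa$ exceed an absolute constant, for every parameter above a similar bound we construct a nonlinear $q$-contraction of $\R^N$ on which the method cycles, without ties. For such $N$ and $\kappa$, the critical parameter is $N^{-\Theta(\kappa)}$ if $N\ge\kappa^2$ and $\kappa^{-\Theta(N)}$ if $\kappa\ge N^2$. In between, its logarithm is determined up to a factor $O(\log\min\{N,\kappa\})$. We also give a viscosity version with decreasing parameters, which converges strongly for every nonexpansive mapping that has a fixed point.
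\end{abstract}

\section{Introduction}\label{intro}
Let $I=\{1,\ldots,N\}$ and let $C_i$, $i\in I$, be nonempty closed convex subsets of real Hilbert spaces $H_i$. Put $H=H_1\times\cdots\times H_N$, with the Hilbert norm, and $C=C_1\times\cdots\times C_N$. We write $x^i$ for the $i$-th block of $x$. A Nash equilibrium of a game with convex differentiable costs is a common solution of the $N$ equilibrium problems
\begin{equation}\label{EP}
f_i(x^*,y)\ge0\quad\forall y\in C,\qquad f_i(x,y)=\ip{A_i(x)}{y^i-x^i},
\end{equation}
where $A_i$ is the gradient of the cost of player $i$ in that player's variable; see \cite{FP}. The proximal step for $f_i$ replaces $x^i$ by the $i$-th block of $Tx=P_C(x-\rho A(x))$, where $A=(A_1,\ldots,A_N)$. If $A$ is strongly monotone and Lipschitz continuous, then $T$ is a contraction for a suitable $\rho>0$. This leads to the following common solution problem.

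\begin{problem}\label{P1}
Given $T=(T_1,\ldots,T_N):C\to C$, find $x^*\in\Omega:=\bigcap_{i\in I}\Fix(S_i)=\Fix(T)$, where
$S_ix=(x^1,\ldots,x^{i-1},T_ix,x^{i+1},\ldots,x^N)$.
\end{problem}

Hieu \cite{Hieu} proposed two parallel extragradient-viscosity methods for common solutions of equilibrium and fixed point problems. They differ in how they merge the points $u_n^i=(1-\lambda)x_n+\lambda S_ix_n$ computed by the processors. The first takes the furthest point,
\begin{equation}\label{furthest}
x_{n+1}=\operatorname{argmax}\{\|u_n^i-x_n\|:i\in I\},
\end{equation}
and the second takes a convex combination, for instance
\begin{equation}\label{mean}
x_{n+1}=\frac1N\sum_{i\in I}u_n^i .
\end{equation}
In \cite{Hieu} every bifunction is pseudomonotone and every mapping is demicontractive. Both methods then converge for the same parameters, which do not depend on $N$. The furthest-point method converged faster per iteration in the experiment reported there.

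These assumptions force each problem separately to have a convex solution set. In a game, $\Fix(S_i)$ is the graph of a best response and is usually not convex. Only the family as a whole is well behaved. This does no harm to \eqref{mean}: if $T$ is a $q$-contraction, then \eqref{mean} contracts by the factor $1-\lambda(1-q)/N$ for every $\lambda\in(0,1]$. We ask for which $\lambda$ the rule \eqref{furthest} can be trusted, and how the answer depends on the number of problems.

For Problem \ref{P1}, the rule \eqref{furthest} is a Gauss--Southwell rule. Such rules are well understood for convex minimization \cite{LT,Nutini} and for linear systems that are Hermitian positive definite or generalized diagonally dominant \cite{FS}. In those cases an objective function or a weighted residual norm decreases at each step. For nonexpansive mappings there are convergence theorems for random \cite{CP} and cyclic \cite{CWY} choices of the block. Liu and Xia \cite{LX} use a greedy coordinate in the trial step of an extragradient method for monotone equations. These results do not cover \eqref{furthest} for a general contraction.

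The closest quantitative results that we know concern another greedy process, fictitious play. Robinson's proof \cite{Rob} gives the rate $O(t^{-1/(2n-2)})$ for $n\times n$ zero-sum games \cite{Sha}. Daskalakis and Pan \cite{DP} showed that the rate can be as slow as $t^{-1/n}$ when ties are broken adversarially. Hough \cite{Hough} recently proved convergence of the related Frank--Wolfe method for monotone variational inequalities.

In this paper, for $0\le q<1$, we put
\[
\kappa=\frac1{\sqrt{1-q^2}},\qquad m=\min\{N,\kappa\},\qquad \bar m=\max\{N,\kappa\}.
\]
For a $\mu$-strongly monotone and $L$-Lipschitz operator $A$ one can take $\kappa=L/\mu$. We prove two statements, in which $c>0$ and $m_0$ are absolute constants.
\begin{itemize}
\item If $0<\lambda\le(40N\kappa^2)^{-300m}$, then \eqref{furthest} converges linearly for every $q$-contraction (Theorem \ref{thm1}).
\item If $m\ge m_0$ and $(1+\bar m/m)^{-cm}\le\lambda\le1$, then there is a $q$-contraction of $\R^N$ for which \eqref{furthest} fails to converge from an open set of starting points (Theorem \ref{thm3}).
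\end{itemize}
Thus, for a fixed contraction factor, a step that is polynomially small in $N$ suffices, and for large $\kappa$ the degree of the polynomial must be of order $\kappa$. When $\kappa$ is of order $N$, the step must be exponentially small in $N$. On coupled problems the two merging rules of \cite{Hieu} therefore behave very differently.

The bound with exponent proportional to $N$ adapts Robinson's idea of separating the recently used indices from the others. The bound with exponent proportional to $\kappa$ needs a different argument. We show that, as long as the method makes no progress, a certain spectral energy loses on average a fraction of order $1/\kappa$ at each dyadic time scale. This can continue for only $O(\kappa\log(2N\kappa))$ scales. Counting scales by a square function is a familiar device in quantitative differentiation \cite{Dor}.

The rest of the paper is arranged as follows. Section \ref{pre} collects definitions and known facts. Section \ref{main} presents the algorithms and proves their convergence. Section \ref{example} constructs the cycling examples.

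\section{Preliminaries}\label{pre}
\begin{definition}
A mapping $T:C\to C$ is a \emph{$q$-contraction}, $0\le q<1$, if $\|Tx-Ty\|\le q\|x-y\|$ for all $x,y\in C$. It is \emph{nonexpansive} if this holds with $q=1$. An operator $A:C\to H$ is \emph{$\mu$-strongly monotone}, $\mu>0$, if $\ip{A(x)-A(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y\in C$.
\end{definition}

If $A$ is $\mu$-strongly monotone and $L$-Lipschitz and $\rho>0$, expanding the square gives
\begin{equation}\label{step}
\|(x-\rho A(x))-(y-\rho A(y))\|^2\le(1-2\rho\mu+\rho^2L^2)\|x-y\|^2 .
\end{equation}
We shall also use the inequality $1-q\ge1/(2\kappa^2)$ and two classical results.

\begin{lemma}[Kirszbraun \cite{Kir}]\label{kirsz}
Every $q$-Lipschitz mapping from a subset of $\R^N$ to $\R^N$ has a $q$-Lipschitz extension to $\R^N$, the norm being Euclidean.
\end{lemma}

\begin{lemma}[demiclosedness; see \cite{BC}]\label{demi}
If $T:C\to C$ is nonexpansive, $p_k\in C$, $p_k\rightharpoonup p$ and $p_k-Tp_k\to0$, then $Tp=p$.
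\end{lemma}

The next notion describes a short stretch of a run of \eqref{furthest}. Let $e_1,\ldots,e_N$ be the standard basis of $\R^N$.

\begin{definition}
A \emph{$q$-record of length $M$} consists of indices $i_0,\ldots,i_{M-1}\in I$ and vectors $w_0,\ldots,w_M\in\R^N$ such that, with $X_t=\sum_{j<t}e_{i_j}$ and $g_t=\min_iw_t^i$,
\begin{itemize}
\item[(i)] $w_t^{i_t}=g_t$ for $0\le t<M$;
\item[(ii)] $\|(X_t-X_s)-(w_t-w_s)\|\le q\|X_t-X_s\|$ for $0\le s\le t\le M$.
\end{itemize}
\end{definition}

In a $q$-record we have $\|w_{t+1}-w_t\|\le2$ and $|g_{t+1}-g_t|\le2$. Squaring (ii) gives
\begin{equation}\label{coer}
\kappa^{-2}\|X_t-X_s\|^2+\|w_t-w_s\|^2\le2\ip{w_t-w_s}{X_t-X_s}.
\end{equation}

\section{Main results}\label{main}
The first algorithm consists of the fixed point steps of \cite[Algorithm 1]{Hieu}, without the viscosity term, applied to Problem \ref{P1}.

\begin{algorithm}\label{Alg1}
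\textbf{Initialization.} Take $x_0\in C$ and $\lambda\in(0,1]$.\\
\textbf{Step 1.} Compute in parallel $u_n^i=(1-\lambda)x_n+\lambda S_ix_n$, $i\in I$.\\
\textbf{Step 2.} Take any $i_n$ maximizing $\|u_n^i-x_n\|$ and put $x_{n+1}=u_n^{i_n}$. Increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}
Write $r_n=x_n-Tx_n$ and $V_n=\max_i\|r_n^i\|$. An iteration subtracts $\lambda r_n^{i_n}$ from block $i_n$, where $\|r_n^{i_n}\|=V_n$. We measure progress by $V_n$, which plays the role of the largest payoff in fictitious play \cite{Har,Rob}. It need not decrease at each step.
\end{remark}

We use the following conditions.

\medskip
\noindent\textbf{Condition 1.} $T:C\to C$ is a $q$-contraction, with fixed point $x^*$.

\smallskip
\noindent\textbf{Condition 2.} $0<\lambda\le(40N\kappa^2)^{-300\min\{N,\kappa\}}$.
\medskip

We begin by reducing the algorithm to a record.

\begin{lemma}\label{reduce}
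Assume Condition 1. Let $V_0>0$ and let $M$ be a positive integer with $\lambda M\le1/(192\kappa^2)$. Then the indices $i_t$ of Algorithm \ref{Alg1} and the numbers $w_t^i=-\|r_t^i\|/(\lambda V_0)$ form a $\frac{1+q}2$-record of length $M$, with $g_t=-V_t/(\lambda V_0)$.
\end{lemma}

\begin{proof}
Property (i) is the selection rule. Put $V=V_0$ and $\varepsilon=4\lambda M\le(1-q)/24$. Since $\|r_{t+1}-r_t\|\le2\lambda V_t$, for $t\le M$ we have
\begin{equation}\label{growth}
V_t\le(1+2\lambda)^tV\le2V,\qquad\|r_t-r_0\|\le\varepsilon V .
\end{equation}
Fix $s<t\le M$, and let $\Delta$ denote increments from time $s$ to time $t$.

Suppose that $i$ is selected at some time before $M$. By \eqref{growth}, $\|r_0^i\|\ge(1-2\varepsilon)V$. Hence $a=r_0^i/\|r_0^i\|$ satisfies $\|r_j^i-Va\|\le3\varepsilon V$ for all $j\le M$. It follows that
\begin{equation}\label{dx}
\Big\|\frac{\Delta x^i}{\lambda V}+\Delta X^i\,a\Big\|\le3\varepsilon\,\Delta X^i .
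\end{equation}
The vector $b=(r_s^i+r_t^i)/(\|r_s^i\|+\|r_t^i\|)$ is a convex combination of two unit vectors, each within $6\varepsilon$ of $a$. Thus $\|b\|\le1$ and $\|b-a\|\le6\varepsilon$. Moreover, $\ip b{\Delta r^i}=\|r_t^i\|-\|r_s^i\|=-\lambda V\Delta w^i$. Taking the inner product of $\Delta x^i-\Delta r^i$ with $b$ and using \eqref{dx}, we obtain
\[
|\Delta X^i-\Delta w^i|\le\frac{\|\Delta x^i-\Delta r^i\|}{\lambda V}+9\varepsilon\,\Delta X^i .
\]
This also holds if $i$ is not selected before $M$, because then $\Delta X^i=0$ and $\Delta x^i=0$. Finally, $\Delta x-\Delta r=Tx_t-Tx_s$, and $\|\Delta x\|\le(1+3\varepsilon)\lambda V\|\Delta X\|$ by \eqref{dx}. Therefore
\[
\|\Delta X-\Delta w\|\le(q+12\varepsilon)\|\Delta X\|\le\tfrac{1+q}2\|\Delta X\|.\qedhere
\]
\end{proof}

The next two lemmas show that $g_t$ increases at a definite average speed on every long record. The first is efficient when there are few blocks.

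\begin{lemma}\label{few}
A $q$-record of length $M\ge(20N\kappa^2)^{3N}$ satisfies $g_M-g_0\ge M/(16N\kappa^2)$.
\end{lemma}

\begin{proof}
Let $K=\lceil16N\kappa^2\rceil$ and $K^N\le t\le M$. Define the age of $i$ as the least $k\ge1$ with $i_{t-k}=i$, or as $\infty$ if there is none. One index has age $1$. So one of the $N$ intervals $(K^{j-1},K^j]$, $1\le j\le N$, contains no age. For this $j$ put $\ell=K^j$ and $s=t-\ell$. Every index selected in $[s,t)$ has age at most $\ell/K$.

The vector $X_t-X_s$ is nonnegative and its entries sum to $\ell$. By \eqref{coer},
$\ip{w_t-w_s}{X_t-X_s}\ge\ell^2/(2N\kappa^2)$.
Hence some $i$ selected in $[s,t)$ has $w_t^i-w_s^i\ge\ell/(2N\kappa^2)$. The difference $w^i-g$ vanished at most $\ell/K$ steps before $t$, and it changes by at most $4$ per step. Thus
\[
g_t\ge w_t^i-\frac{4\ell}K\ge g_s+\frac{\ell}{4N\kappa^2}.
\]
Apply this repeatedly, starting at $t=M$, until the time drops below $K^N$. We get
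\[
g_M-g_0\ge\frac{M-K^N}{4N\kappa^2}-2K^N,
\]
which implies the claim because $M\ge K^{N+2}$.
\end{proof}

The second lemma is the main estimate. For fixed $q$, the length that it requires is polynomial in $N$.

\begin{lemma}\label{many}
A $q$-record of length $M\ge(20N\kappa^2)^{183\kappa}$ satisfies $g_M-g_0\ge M/(16N\kappa^2)$.
\end{lemma}

\begin{proof}
Put $\gamma=(g_M-g_0)/M$ and suppose that $\gamma<1/(16N\kappa^2)$. Let $v_t=e_{i_t}$ and $d_t=w_{t+1}-w_t$ for $0\le t<M$. Extend $v_t$, $d_t$ and $g_{t+1}-g_t$ periodically, and extend $X_t,w_t,g_t$ by summing these increments. Write $E$ for the average over $t=0,\ldots,M-1$, and put
\[
B(s,t)=-\ip{w_t-w_s}{v_t-v_s}.
\]

\noindent\textbf{Claim 1.} For $1\le\ell<M$,
\begin{equation}\label{cl1}
\frac1{\ell^2}E\Big(\kappa^{-2}\|X_{t+\ell}-X_t\|^2+\|w_{t+\ell}-w_t\|^2\Big)
\le2\gamma+\frac{15\ell}M+\frac2{\ell^2}\sum_{j=1}^\ell E\,B(t,t+j).
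\end{equation}
For $0\le s,t<M$, property (i) gives
\[
B(s,t)=(\ip{w_t}{v_s}-g_t)+(\ip{w_s}{v_t}-g_s),
\]
and both terms are nonnegative. In particular $\ip{w_t}{v_s}\le g_t+B(s,t)$. Now let $0\le t<M-\ell$. Write $X_{t+\ell}-X_t=\sum_{j=1}^\ell v_{t+\ell-j}$ and use $\ip{w_t}{v_{t+\ell-j}}\ge g_t$. Then \eqref{coer} yields
\[
\kappa^{-2}\|X_{t+\ell}-X_t\|^2+\|w_{t+\ell}-w_t\|^2
\le2\ell(g_{t+\ell}-g_t)+2\sum_{j=1}^\ell B(t+\ell-j,t+\ell).
\]
For the other $\ell$ values of $t$, the left side is at most $5\ell^2$. The right side is at least $-10\ell^2$, since $|B(s,s+j)|\le2\sqrt2\,j$. Averaging, with $E(g_{t+\ell}-g_t)=\ell\gamma$, proves Claim 1.

\smallskip
Expand $v_t=\sum_\omega\hat v(\omega)e^{\mathrm i\omega t}$ and $d_t=\sum_\omega\hat d(\omega)e^{\mathrm i\omega t}$, where $\omega$ runs over the multiples of $2\pi/M$ in $(-\pi,\pi]$. Put
\[
\nu(\omega)=\kappa^{-2}\|\hat v(\omega)\|^2+\|\hat d(\omega)\|^2 .
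\]
By Parseval's identity, and because $\hat v(0)$ is a probability vector,
\begin{equation}\label{mass}
\sum_\omega\nu(\omega)\le5,\qquad\nu(0)\ge\frac1{N\kappa^2}.
\end{equation}
Let $\psi(x)=\min\{x,1/x\}$ for $x>0$, and $\psi(0)=0$.

\smallskip
\noindent\textbf{Claim 2.} For $1\le\ell\le M/(120N\kappa^2)$,
\begin{equation}\label{cl2}
\sum_{\ell|\omega|\le1}\nu(\omega)\le26\kappa\sum_\omega\psi(\ell|\omega|)\,\nu(\omega).
\end{equation}
The left side of \eqref{cl1} equals $\sum_\omega\nu(\omega)\,|\ell^{-1}\sum_{j<\ell}e^{\mathrm ij\omega}|^2$. It is therefore at least $\frac12\sum_{\ell|\omega|\le1}\nu(\omega)$. For $j\le\ell$, Parseval's identity also gives
\[
|E\,B(t,t+j)|\le\sum_{\omega\ne0}\frac{|e^{\mathrm ij\omega}-1|^2}{|e^{\mathrm i\omega}-1|}\,\|\hat d(\omega)\|\,\|\hat v(\omega)\|
\le\sum_{\omega\ne0}\frac{\pi\min\{\ell^2\omega^2,4\}}{2|\omega|}\cdot\frac{\kappa\,\nu(\omega)}2 .
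\]
So the last term of \eqref{cl1} is at most $2\pi\kappa\sum_\omega\psi(\ell|\omega|)\nu(\omega)$, and
\[
\sum_{\ell|\omega|\le1}\nu(\omega)\le4\gamma+\frac{30\ell}M+13\kappa\sum_\omega\psi(\ell|\omega|)\nu(\omega).
\]
By \eqref{mass}, $4\gamma+30\ell/M\le\nu(0)/2$. Absorbing this term in the left side proves Claim 2.

\smallskip
Put $a=1+1/(260\kappa)$ and $J=\lfloor261\kappa\log(10N\kappa^2)\rfloor$. Since $2^J\le(10N\kappa^2)^{181\kappa}$, Claim 2 applies to $\ell=2^k$ for $0\le k\le J$. Let $n(\omega)$ be the number of these $k$ for which $2^k|\omega|\le1$. Then $\psi(2^k|\omega|)\le2^{k+1-n(\omega)}$ for $k<n(\omega)$, and $\psi(2^k|\omega|)\le2^{n(\omega)-k}$ for $n(\omega)\le k\le J$. Hence
\[
\sum_{k=0}^Ja^k\psi(2^k|\omega|)\le5a^{n(\omega)}.
\]
Multiply \eqref{cl2} for $\ell=2^k$ by $a^k$ and sum over $k$. The result is
\[
260\kappa\sum_\omega(a^{n(\omega)}-1)\nu(\omega)\le130\kappa\sum_\omega a^{n(\omega)}\nu(\omega).
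\]
By \eqref{mass}, this gives $\sum_\omega a^{n(\omega)}\nu(\omega)\le10$. Since $n(0)=J+1$, we get $a^{J+1}\le10N\kappa^2$. This contradicts the choice of $J$, because $\log a\ge1/(261\kappa)$.
\end{proof}

\begin{theorem}\label{thm1}
Under Conditions 1 and 2, every sequence generated by Algorithm \ref{Alg1} satisfies, for all $n\ge0$,
\[
V_n\le2e^{-\lambda n/(32N\kappa^2)}V_0,\qquad
\|x_n-x^*\|\le8\kappa^2\sqrt N\,e^{-\lambda n/(32N\kappa^2)}\|x_0-x^*\| .
\]
\end{theorem}

\begin{proof}
Put $q'=(1+q)/2$ and $\kappa'=(1-q'^2)^{-1/2}$, so that $\kappa'^2\le2\kappa^2$. Let $M=\lceil(40N\kappa^2)^{259m}\rceil$. Then $M\ge(20N\kappa'^2)^{183\min\{N,\kappa'\}}$, and Condition 2 gives $\lambda M\le1/(192\kappa^2)$.

If $V_n=0$, the sequence is constant from time $n$ on. Otherwise apply Lemma \ref{reduce} to the run starting at $x_n$, and then Lemma \ref{few} or Lemma \ref{many} with $q'$ in place of $q$. In both cases
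\[
V_{n+M}\le\Big(1-\frac{\lambda M}{32N\kappa^2}\Big)V_n .
\]
Together with $V_{n+1}\le(1+2\lambda)V_n$, this gives $V_n\le e^{3\lambda M}e^{-\lambda n/(32N\kappa^2)}V_0$, and $e^{3\lambda M}\le2$. The second estimate follows from
\[
\|x_n-x^*\|\le\frac{\|r_n\|}{1-q}\le2\kappa^2\sqrt N\,V_n,\qquad V_0\le2\|x_0-x^*\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{games}
Let $A:C\to H$ be $\mu$-strongly monotone and $L$-Lipschitz, with $\mu\le L$. Let $f_i$ be as in \eqref{EP}, let $\rho=\mu/L^2$, and put
\[
S_ix=\operatorname{argmin}\{\rho f_i(x,y)+\tfrac12\|x-y\|^2:y\in C\}.
\]
If Condition 2 holds with $\kappa=L/\mu$, then Algorithm \ref{Alg1} converges linearly to the unique common solution of the problems \eqref{EP}.
\end{corollary}

\begin{proof}
These are the mappings of Problem \ref{P1} for $Tx=P_C(x-\rho A(x))$. By \eqref{step}, $T$ is a contraction with $q^2=1-\mu^2/L^2$.
\end{proof}

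We next restore the viscosity term, in order to select a solution when $T$ is only nonexpansive.

\medskip
\noindent\textbf{Condition 3.} $T:C\to C$ is nonexpansive, $\Omega\ne\emptyset$, and $F:C\to H$ is $\mu$-strongly monotone and $L$-Lipschitz.
\medskip

The set $\Omega$ is then closed and convex. As in \cite{Hieu,Yam}, we seek the unique $x^*\in\Omega$ with
\begin{equation}\label{VIP}
\ip{F(x^*)}{y-x^*}\ge0\quad\forall y\in\Omega .
\end{equation}

\begin{algorithm}\label{Alg2}
\textbf{Initialization.} Take $y_0\in C$ and $k=1$.\\
\textbf{Step 1.} Put $T^{(k)}x=P_C\big(\frac12(x+Tx)-\frac1kF(x)\big)$.\\
\textbf{Step 2.} Starting from $y_{k-1}$, perform $4^k$ iterations of Algorithm \ref{Alg1} for $T^{(k)}$ with $\lambda=2^{-k}$. Call the result $y_k$. Increase $k$ by one and return to Step 1.
\end{algorithm}

\begin{theorem}\label{thm2}
Under Condition 3, the sequence $\{y_k\}$ of Algorithm \ref{Alg2} converges strongly to the solution $x^*$ of \eqref{VIP}.
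\end{theorem}

\begin{proof}
By \eqref{step}, for large $k$ the mapping $T^{(k)}$ is a contraction with factor $1-\mu/(2k)$. The corresponding value $\kappa_k$ satisfies $\kappa_k^2\le2k/\mu$. Let $p_k$ be its fixed point.

We first show that $p_k\to x^*$, by Browder's argument \cite{Bro}. We have
\[
\ip{\tfrac12(p_k-Tp_k)+\tfrac1kF(p_k)}{x^*-p_k}\ge0,\qquad\ip{p_k-Tp_k}{p_k-x^*}\ge0 .
\]
Hence $\ip{F(p_k)}{p_k-x^*}\le0$, and so $\mu\|p_k-x^*\|^2\le\ip{F(x^*)}{x^*-p_k}$. Thus $\{p_k\}$ is bounded, and $\|p_k-Tp_k\|\le2\|F(p_k)\|/k\to0$. By Lemma \ref{demi}, its weak cluster points lie in $\Omega$. Now \eqref{VIP} gives $p_k\to x^*$.

Since $N$ is fixed, $2^{-k}\le(40N\kappa_k^2)^{-300N}$ for large $k$. Theorem \ref{thm1} gives $\|y_k-p_k\|\le\varepsilon_k\|y_{k-1}-p_k\|$ with $\varepsilon_k\to0$. Therefore
\[
\|y_k-x^*\|\le\varepsilon_k\|y_{k-1}-x^*\|+(1+\varepsilon_k)\|p_k-x^*\|,
\]
and $y_k\to x^*$.
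\end{proof}

\section{Cycling examples}\label{example}
In this section we show that the form of Condition 2 is forced by the method. We first build closed trajectories along which the residual is monotone, and strictly so on a prescribed range of time scales. Running many of them together gives strong monotonicity on all time scales. Lemma \ref{kirsz} then supplies a contraction through the resulting finite data. Interpolating finite data to obtain worst cases and cycles is a known technique; see \cite{GDT,RTBG}.

For vectors in $\R^P$ or $(\R^P)^3$ we write $\ip ab_P=P^{-1}\sum_ia^ib^i$, with norm $|\cdot|_P$. The vector of ones is $\one$.

\begin{definition}
Let $P$ and $1/h$ be positive integers. A \emph{$(P,h)$-relay} is a pair of continuous mappings $X:\R\to\R^P$ and $w:\R\to[0,1]^P$ with the following properties.
\begin{itemize}
\item[(i)] $X(0)=0$, $X(t+1)=X(t)+\one$ and $w(t+1)=w(t)$.
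\item[(ii)] On each \emph{turn} $[jh,(j+1)h]$, $j\in\mathbb Z$, one coordinate $X^i$ increases with speed $P$, the others are constant, and $w^i=0$.
\item[(iii)] For all $s,t$ we have $|w(t)-w(s)|_P\le10|X(t)-X(s)|_P$ and
\[
Q(s,t):=\ip{w(t)-w(s)}{X(t)-X(s)}_P\ge0 .
\]
\end{itemize}
\end{definition}

By (ii), the entries of $X(t)-X(s)$ have mean $t-s$. In particular $|X(t)-X(s)|_P\ge|t-s|$. We need two kinds of relays.

\begin{lemma}\label{relay1}
Let $P\ge8$ be even and let $1/(Ph)$ be a positive integer. There is a $(P,h)$-relay in which the coordinates take turns in cyclic order and $Q(s,t)=Ph^2$ whenever $3h\le t-s\le Ph/2$.
\end{lemma}

\begin{proof}
Count indices modulo $P$. Let $w^i$ rise linearly from $0$ to $Ph$ during the turn of $i+1$, fall linearly to $0$ during the turn of $i+2$, and vanish otherwise. Then $w^i-X^{i+1}+X^{i+2}$ is constant, which gives the Lipschitz bound.

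The sum $\sum_iw^i$ is constant. So the symmetric function $Q$ has period $Ph$ in each argument, and we may assume $0\le t-s\le Ph/2$. Let $hy_i$ be the time in $[s,t]$ during which $i$ moves. Then
\[
Q(s,t)=Ph^2\sum_iy_i(y_{i+1}-y_{i+2}).
\]
The sum is zero if at most one $y_i$ is nonzero. Otherwise the nonzero entries form a string $(\alpha,1,\ldots,1,\beta)$, with $\alpha,\beta\in(0,1]$ and $l\ge0$ interior ones, followed by at least three zeros. The sum equals $\alpha\beta$ if $l=0$, equals $\alpha+\beta-\alpha\beta$ if $l=1$, and equals $1$ if $l\ge2$. It is always nonnegative, and it equals $1$ when $\sum_iy_i\ge3$.
\end{proof}

\begin{lemma}\label{relay2}
Let $K\ge12$ be a multiple of $3$ and let $1/(4Kh)$ be a positive integer. There is a $(12,h)$-relay with $Q(s,t)\ge(t-s)^2/(2K)$ whenever $12h\le t-s\le2Kh$.
\end{lemma}

\begin{proof}
First let three coordinates $Y^i(u)$, with $Y(0)=0$, take turns of length one at unit speed in cyclic order. Let $W^i$ rise linearly from $0$ to $1$ during the turn of $i+1$, fall linearly to $0$ during the turn of $i+2$, and vanish during the turn of $i$. Then $\sum_iW^i=1$, and increments satisfy $\Delta W^i=\Delta Y^{i+1}-\Delta Y^{i-1}$. Hence $\ip{\Delta W}{\Delta Y}=0$. For $u\le u'$, the number
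\[
\varphi=\ip{W(u)}{Y(u')-Y(u)}=\ip{W(u')}{Y(u')-Y(u)}
\]
is a convex combination of the entries of $Y(u')-Y(u)$. So $\varphi\ge0$ and $|\varphi-(u'-u)/3|\le1$.

Take four such triples, indexed by $a$ modulo $4$. They work in cyclic order, each for a \emph{run} of $K$ consecutive turns of length $h$. Let $hu_a(t)$ be the signed working time of triple $a$ since time $0$. Let $z_a$ rise linearly from $0$ to $1$ during the run of $a$, equal $1$ during the run of $a+1$, fall linearly to $0$ during the run of $a+2$, and vanish during the run of $a+3$. Define the part of the relay belonging to triple $a$ by
\[
X_a=12h\,Y(u_a),\qquad w_a=12h\,z_a\,W(u_a).
\]
Properties (i) and (ii) are clear. The speed of $w$ in the norm $|\cdot|_{12}$ is at most $\sqrt{12}(\sqrt2+2/K)<10$, which gives the Lipschitz bound.

Since $\sum_az_a=2$, the entries of $w$ have constant sum. So $Q$ has period $4Kh$ in each argument, and we may assume $t-s=\ell h$ with $0\le\ell\le2K$. Let $\ell_a=u_a(t)-u_a(s)$, and let $\varphi_a$ be the corresponding value of $\varphi$. Then
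\[
Q(s,t)=12h^2\Sigma,\qquad\Sigma=\sum_a(z_a(t)-z_a(s))\varphi_a .
\]
If $[s,t]$ lies within two consecutive runs, then $\Sigma=\sum_a\ell_a\varphi_a/K\ge0$. If also $\ell\ge12$, some $\ell_a\ge\ell/2\ge6$ has $\varphi_a\ge\ell_a/6$, and so $\Sigma\ge\ell^2/(24K)$.

Otherwise, triples $a,a+1,a+2$ work for $\alpha K$, $K$, $\beta K$ turns, with $\alpha,\beta\in[0,1]$. Here $\varphi_{a+1}=K/3$, and
\[
\Sigma=(\alpha-\beta)(\varphi_a-\varphi_{a+2})+\varphi_{a+1}\ge\frac K3-2\ge\frac K6\ge\frac{\ell^2}{24K}.\qedhere
\]
\end{proof}

The coordinates of a relay only increase. To obtain a closed trajectory we use three copies, which move forward and backward in rotation. Fix $U\in[4,5]$ and put $f=2(U\one-w(0))$. Define a position $\xi$ and a residual $\vartheta$ by
\[
(\xi,\vartheta)(t)=\begin{cases}
\big(X(t)-\tfrac12\one,\ w(t)-U\one\big),&0\le t\le1,\\
\big(\tfrac12\one,\ (t-\tfrac32)f\big),&1\le t\le2,\\
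\big(\tfrac12\one,\ \tfrac12f\big),&2\le t\le3,
\end{cases}
\]
and $(\xi,\vartheta)(t+3)=-(\xi,\vartheta)(t)$. Put
\[
\Xi(t)=(\xi(t),\xi(t-1),\xi(t-2)),\qquad\Theta(t)=(\vartheta(t),\vartheta(t-1),\vartheta(t-2)),
\]
\[
\bar Q(s,t)=\ip{\Theta(t)-\Theta(s)}{\Xi(t)-\Xi(s)}_P .
\]
The mappings $\Xi$ and $\Theta$ are continuous and have period $6$. All entries of $\Theta$ lie in $[-U,U]$. On each turn exactly one entry of $\Xi$ moves, with speed $P$. The corresponding entry of $\Theta$ equals $-U$ if it moves up and $U$ if it moves down.

\begin{lemma}\label{close}
For every relay and every $U\in[4,5]$, the following statements hold.
\begin{itemize}
\item[(i)] $\Xi$ is injective modulo $6$. For all $s,t$ we have $\bar Q(s,t)\ge0$ and $|\Theta(t)-\Theta(s)|_P\le20|\Xi(t)-\Xi(s)|_P$.
\item[(ii)] If $0\le t-s<1$, then $\bar Q(s,t)\ge Q(s',t')$ for some $[s',t']\subset[s,t]$ of length at least $(t-s)/2$.
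\item[(iii)] If $0\le t-s\le4$ and some integer lies in $[s+\frac1{32},t-\frac1{32}]$, then $\bar Q(s,t)\ge\frac1{200}$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry and periodicity we may assume $0\le t-s\le3$. In (iii), an interval longer than $3$ is thereby replaced by one of length at least $2$, which still satisfies the hypothesis. Shifting time by one permutes the three copies up to sign, so we may also assume $s\in[0,1]$.

Put $\alpha=1-s$, $a=\one-X(s)$ and $a'=w(1)-w(s)$. For $\beta\in[0,1]$ put $b=X(\beta)$ and $b'=w(\beta)-w(0)$. The vectors $a,b$ are nonnegative, with means $\alpha,\beta$. The increments from $s$ to $t$ are as follows:
\[
\begin{array}{c|c|c}
t&\Xi(t)-\Xi(s)&\Theta(t)-\Theta(s)\\\hline
t\le1&(X(t)-X(s),\,0,\,0)&(w(t)-w(s),\ 0,\ -(t-s)f)\\
1+\beta&(a,\,b,\,0)&(a'+\beta f,\ b',\ -\alpha f)\\
2+\beta&(a,\,\one,\,b)&(a'+f,\ \beta f,\ b'-\alpha f)\\
3+\beta&(a-b,\,\one,\,\one)&(2U\one-w(s)-w(\beta),\ f,\ (\beta-\alpha)f)
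\end{array}
\]
Injectivity can be read from the table. In the first two rows, the Lipschitz bound follows from that of the relay, since the entries of $f$ lie in $[2U-2,2U]\subset[6,10]$. In the last two rows, the increment of $\Xi$ has norm at least $1$ and that of $\Theta$ has norm at most $10\sqrt3$.

In the first row $\bar Q=Q(s,t)$. The other three rows give, respectively,
\begin{align*}
\bar Q&\ge Q(s,1)+Q(1,t)+6\alpha\beta,\\
\bar Q&\ge(2U-2)(\alpha+\beta)-2U\alpha\beta\ge2(\alpha+\beta),\\
\bar Q&\ge2U(\alpha-\beta)-2+(2U-2)(1+\beta-\alpha)\ge2U-6\ge2 .
\end{align*}
These prove (i) and (ii). Under the hypothesis of (iii), the first row cannot occur, the second has $\min\{\alpha,\beta\}\ge\frac1{32}$, and the third has $\max\{\alpha,\beta\}\ge\frac1{32}$. This proves (iii).
\end{proof}

We now combine relays with different turn lengths. Relay $k$ will run $k/8$ time units ahead, and each of its coordinates will be represented by $R_k$ real variables.

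\begin{definition}
A \emph{tower} consists of $(P_k,h_k)$-relays and positive integers $R_k$, $0\le k<n$, where $n\ge8$. With $D_k=P_kR_k$ and $\delta=h_{n-1}$, we require
\[
\delta\le\tfrac1{32},\qquad R_{n-1}=128,\qquad P_k\le P_{n-1},\qquad D_k/D_{n-1}\in\mathbb N,\qquad h_k/\delta\in\mathbb N .
\]
Its \emph{size} is $3\sum_kD_k$ and its \emph{resolution} is $Z=1/(D_{n-1}\delta)$. It has \emph{modulus} $\tau\in(0,\frac12]$ if
\begin{equation}\label{modulus}
\sum_kD_k\bar Q_k(s_k,t_k)\ge\tau\sum_kD_k|\Xi_k(t_k)-\Xi_k(s_k)|_{P_k}^2
\end{equation}
for all choices of $U_k\in[4,5]$, $s\in\R$, $\ell\in[32\delta,3]$, and
\[
s_k\in s+\tfrac k8+[-\delta,0],\qquad t_k\in s+\ell+\tfrac k8+[-\delta,0].
\]
\end{definition}

\begin{lemma}\label{towers}
There is an absolute constant $c_0\in(0,1)$ with the following properties.
\begin{itemize}
\item[(i)] For integers $b,n\ge8$ and $p=\lfloor(n-1)/b\rfloor$, there is a tower of size at most $2^{18}b\,8^p$, resolution $2^{n-8-2p}$ and modulus $c_0/b$.
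\item[(ii)] For integers $G\ge2$ and $n\ge8$, there is a tower of size $4608n$, resolution $G^n/16$ and modulus $c_0/(nG)$.
\end{itemize}
\end{lemma}

\begin{proof}
All terms on the left of \eqref{modulus} are nonnegative, and $|t_k-s_k-\ell|\le\delta\le\ell/32$. If $\ell>\frac14$, then $[s+\frac1{16},s+\ell-\frac1{16}]$ contains a multiple of $\frac18$. Lemma \ref{close}(iii) therefore gives
\begin{equation}\label{long}
\bar Q_k(s_k,t_k)\ge\frac1{200}\ge\frac{\ell^2}{1800}\quad\text{for some }k\le7,\qquad\text{if }\ell>\tfrac14 .
\end{equation}

(i) Put $j(k)=\lfloor k/b\rfloor$ and use Lemma \ref{relay1} with
\[
h_k=2^{-k-8},\qquad P_k=256\cdot4^{j(k)},\qquad R_k=128\cdot8^{p-j(k)} .
\]
Then $1/(P_kh_k)$ is an integer and $D_k=D_02^{-j(k)}$, where $D_0=2^{15}8^p$. This is a tower with the stated size and resolution.

If $\ell\le\frac14$, choose $l<n$ with $32h_l\le\ell\le64h_l$. For relay $l$, the subinterval in Lemma \ref{close}(ii) has length between $15h_l$ and $65h_l$. By Lemma \ref{relay1}, the left side of \eqref{modulus} is at least $D_lP_lh_l^2\ge D_02^{j(l)}\ell^2/16$. If $\ell>\frac14$, put $l=0$ and use \eqref{long}. In both cases the left side is at least $D_02^{j(l)}\ell^2/1800$.

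During a time $t$, the entries of $\Xi_k$ travel a total distance $P_kt$, and each travels at most $\min\{P_kt,\,t+2P_kh_k\}$. So the increment of $\Xi_k$ has squared norm at most $t^2+2P_kt\min\{t,h_k\}$. Since $t_k-s_k\le2\ell$ and $h_k/\ell\le2^{l-k}$, the sum on the right of \eqref{modulus} is at most
\[
D_0\ell^2\sum_k\Big(4\cdot2^{-j(k)}+2048\cdot2^{j(k)}\min\{1,2^{l-k}\}\Big)
\le D_0\ell^2\big(8b+2048\cdot3b\,2^{j(l)}\big).
\]
Here we used $\sum_{k\le l}2^{j(k)}\le2b\,2^{j(l)}$, and $j(k)\le j(l)+1+(k-l)/8$ for $k>l$. Comparing the two bounds proves (i).

(ii) Use Lemma \ref{relay2} with $K=24G$, $h_k=1/(96G^{k+1})$ and $R_k=128$. Then $D_k=1536$, and the size and resolution are as stated. Each squared norm on the right of \eqref{modulus} is at most $12(2\ell)^2$.

If $\ell\le\frac14$, choose $l<n$ with $32h_l\le\ell\le32Gh_l$. The subinterval in Lemma \ref{close}(ii) has length at least $\ell/4$, and this length lies between $12h_l$ and $2Kh_l$. Hence $\bar Q_l(s_l,t_l)\ge\ell^2/(768G)$. Together with \eqref{long}, this proves (ii).
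\end{proof}

The next lemma turns a tower into a run of the algorithm.

\begin{lemma}\label{realize}
Suppose that a tower has size at most $N$, resolution $Z$ and modulus $\tau$. Let $\lambda\in(0,1]$ satisfy
\begin{equation}\label{params}
\lambda Z\ge\frac{200}\tau,\qquad\kappa^2\ge\frac{10\lambda Z}\tau .
\end{equation}
Then there is a $q$-contraction of $\R^N$ for which Algorithm \ref{Alg1}, with scalar blocks, has a nonconstant periodic orbit. For all starting points in a neighborhood of this orbit, the selected index is always unique and the iterates do not converge.
\end{lemma}

\begin{proof}
Note that $Z\ge1$. Choose $U_k=5-(R_k-1)/(2R_kZ)\in[4,5]$. Observe relay $k$ at the \emph{local times} that are multiples of $1/(D_kZ)$. This spacing is at most $\delta$ and divides $h_k$. Between consecutive local times, exactly one entry of $\Xi_k$ changes, by $\pm1/(R_kZ)$.

Replace each entry of $\Xi_k$ by a \emph{cell} of $R=R_k$ variables. Let $\xi_0$ be the value of the entry at local time $0$. When its value is $\xi=\xi_0+y/(RZ)$, $y\in\mathbb Z$, set
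\[
x^j=\xi_0+\frac{y_j-(R-1)/2}{RZ},\qquad j=1,\ldots,R,
\]
where $y_j$ is the element of $\{y,\ldots,y+R-1\}$ congruent to $j$ modulo $R$. The cell has mean $\xi$. The deviations $z^j=x^j-\xi$ have extreme values $\pm(R-1)/(2RZ)$. When $y$ increases by one, the lowest variable increases by $1/Z$. When $y$ decreases by one, the highest variable decreases by $1/Z$.

Put $r^j=\vartheta+z^j$, where $\vartheta$ is the corresponding entry of $\Theta_k$. Then $|r^j|\le5$. The variable that moves next in relay $k$ has $r^j=-5$ if it moves up and $r^j=5$ if it moves down.

Let relay $k$ advance to local time $t'$ at global time $t'-k/8$. Perform simultaneous advances one at a time, in increasing order of $k$. Append zero coordinates to reach dimension $N$. We obtain a periodic sequence of states $(x_\sigma,r_\sigma)\in\R^N\times\R^N$, $\sigma\in\mathbb Z$, with
\begin{equation}\label{orbit}
x_{\sigma+1}=x_\sigma-\frac{r_\sigma^{i_\sigma}}{5Z}\,e_{i_\sigma},\qquad|r_\sigma^{i_\sigma}|=5=\max_j|r_\sigma^j| .
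\end{equation}
In a state created at global time $t$, the local time of relay $k$ lies in $t+k/8+[-\delta,0]$.

\smallskip
\noindent\textbf{Claim.} The points $x_\sigma$ in one period are distinct, and the differences between any two states satisfy
\begin{equation}\label{data}
\ip{\Delta r}{\Delta x}\ge\tau\|\Delta x\|^2,\qquad\|\Delta r\|\le20\|\Delta x\| .
\end{equation}
By periodicity we may assume that the global times of the two states differ by $\ell\in[0,3]$. If $\Delta x=0$, then all local times agree by Lemma \ref{close}(i), so the states are the same.

The deviations in each cell sum to zero. Therefore
\[
\|\Delta x\|^2=\sum_kD_k|\Delta\Xi_k|_{P_k}^2+\|\Delta z\|^2,\qquad
\|\Delta r\|^2=\sum_kD_k|\Delta\Theta_k|_{P_k}^2+\|\Delta z\|^2,
\]
\[
\ip{\Delta r}{\Delta x}=\sum_kD_k\bar Q_k+\|\Delta z\|^2 .
\]
The second inequality in \eqref{data} follows from Lemma \ref{close}(i). For $\ell\ge32\delta$, the first follows from \eqref{modulus}.

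If $\ell<32\delta$, each cell of relay $k$ has
\[
|\Delta y|\le33\delta D_kZ\le33R_k/128<R_k/2 .
\]
Exactly $|\Delta y|$ of its variables have changed, each by $1/Z$. The cell contributes $|\Delta y|/Z^2$ to $\|\Delta x\|^2$. Its mean accounts for $|\Delta y|^2/(R_kZ^2)$, which is at most half of this. Thus $\|\Delta z\|^2\ge\frac12\|\Delta x\|^2$. Since $\bar Q_k\ge0$, the Claim follows.

\smallskip
To remove ties, multiply all entries $r_\sigma^j$ with $j\ne i_\sigma$ by a number slightly below $1$. There are finitely many distinct points, so we can keep \eqref{data} with $\tau/2$ and $21$ in place of $\tau$ and $20$. Put $\eta=1/(5\lambda Z)$. By \eqref{params}, $\eta\le\tau/1000$ and $\eta\tau/2\ge\kappa^{-2}$. For distinct states,
\[
\|\Delta x-\eta\Delta r\|^2\le(1-\eta\tau+441\eta^2)\|\Delta x\|^2<(1-\eta\tau/2)\|\Delta x\|^2\le q^2\|\Delta x\|^2 .
\]
Let $B_\sigma=x_\sigma+[-\varepsilon,\varepsilon]^N$, and let $T$ be the constant $x_\sigma-\eta r_\sigma$ on $B_\sigma$. For small $\varepsilon>0$, the cubes in one period are disjoint and $T$ is $q$-Lipschitz on their union. Extend $T$ to $\R^N$ by Lemma \ref{kirsz}.

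For $x\in B_\sigma$ we have $x-Tx=\eta r_\sigma+(x-x_\sigma)$. If $\varepsilon$ is small enough, $i_\sigma$ is the unique index selected at $x$. By \eqref{orbit}, the next iterate differs from $x_{\sigma+1}$ by the vector $x-x_\sigma$ with its $i_\sigma$-th entry multiplied by $1-\lambda$. So the algorithm sends $x_\sigma$ to $x_{\sigma+1}$ and $B_\sigma$ into $B_{\sigma+1}$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm3}
There are absolute constants $c>0$ and $m_0\ge2$ such that the following holds. Let $m=\min\{N,\kappa\}\ge m_0$, $\bar m=\max\{N,\kappa\}$, and
\[
(1+\bar m/m)^{-cm}\le\lambda\le1 .
\]
Then there is a $q$-contraction of $\R^N$ for which Algorithm \ref{Alg1}, with scalar blocks, has a nonconstant periodic orbit. The algorithm fails to converge from every point in a neighborhood of this orbit, and no ties occur in these runs.
\end{theorem}

\begin{proof}
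It suffices to find a tower to which Lemma \ref{realize} applies. Fix an absolute constant $\Gamma\ge1$ such that
\[
\lfloor(c_0t/45)^{1/5}\rfloor\ge\max\{2,(1+t)^{1/6}\}\qquad\text{for all }t\ge\Gamma .
\]

\noindent\textbf{Case 1.} $\kappa\le\Gamma N$. Put
\[
b=\lfloor m\min\{c_0/64,\,2^{-18}\}\rfloor,\qquad\tau=c_0/b,\qquad\bar p=\lfloor\log_8(N/m)\rfloor,\qquad\bar n=b(\bar p+1).
\]
Taking $m_0$ large makes $b$ as large as we need. We have $1+N/m\le16^{\bar p+1}$ and $\log(1+\bar m/m)\le\log_2(1+\Gamma)\log(1+N/m)$. So for small $c$, the hypothesis implies $\lambda\ge2^{-\bar n/2}$.

Let $Z(n)=2^{n-8-2\lfloor(n-1)/b\rfloor}$. For large $b$,
\[
\lambda Z(\bar n)\ge2^{(b/2-2)(\bar p+1)-6}\ge200/\tau .
\]
Let $n\le\bar n$ be the least positive integer with $\lambda Z(n)\ge200/\tau$. Then $n>8$, and $\lambda Z(n)\le2\lambda Z(n-1)<400/\tau$. Hence
\[
10\lambda Z(n)/\tau\le4000b^2/c_0^2\le\kappa^2 .
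\]
The tower of Lemma \ref{towers}(i) has size at most $2^{18}b\,8^{\bar p}\le N$, so Lemma \ref{realize} applies.

\smallskip
\noindent\textbf{Case 2.} $\kappa>\Gamma N$. Put
\[
G=\Big\lfloor\Big(\frac{c_0\kappa}{45N}\Big)^{1/5}\Big\rfloor,\qquad\tau=\frac{c_0}{NG},\qquad\bar n=\Big\lfloor\frac N{4608}\Big\rfloor,\qquad Z(n)=\frac{G^n}{16}.
\]
Here $G\ge\max\{2,(1+\kappa/N)^{1/6}\}$. For large $m_0$ and small $c$, we have $\bar n\ge8$, $\lambda\ge G^{-\bar n/2}$ and $\lambda Z(\bar n)\ge200/\tau$.

Let $n\in[8,\bar n]$ be the least integer with $\lambda Z(n)\ge200/\tau$. Whether $n=8$ or $n>8$, we have $\lambda Z(n)\le200G^8/\tau$. Hence
\[
10\lambda Z(n)/\tau\le2000N^2G^{10}/c_0^2\le\kappa^2 .
\]
The tower of Lemma \ref{towers}(ii) has size at most $N$. It has modulus $\tau$, because $\tau\le c_0/(nG)$. Lemma \ref{realize} applies again.
\end{proof}

Let $\lambda^*(N,\kappa)$ be the supremum of the numbers $\lambda_0\in(0,1]$ such that, for every $\lambda\le\lambda_0$, every run of Algorithm \ref{Alg1} converges for every $q$-contraction with $N$ blocks. Theorems \ref{thm1} and \ref{thm3} give the following result.

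\begin{corollary}\label{threshold}
There are absolute constants $c,c'>0$ such that, for $m=\min\{N,\kappa\}\ge m_0$,
\[
c\,m\log\Big(1+\frac{\bar m}m\Big)\le\log\frac1{\lambda^*(N,\kappa)}\le c'\,m\log\bar m .
\]
In particular, in this range $\lambda^*=N^{-\Theta(\kappa)}$ for $N\ge\kappa^2$, and $\lambda^*=\kappa^{-\Theta(N)}$ for $\kappa\ge N^2$.
\end{corollary}

\begin{remark}
Letting $\kappa\to\infty$ in Theorem \ref{thm3} shows that, for $N\ge m_0$, no constant $\lambda\in(0,1]$ works for all contractions of $\R^N$. This is why $\lambda$ decreases in Algorithm \ref{Alg2}. There is no conflict with \cite{Hieu}, where each $S_i$ is assumed to be demicontractive.
\end{remark}

\begin{remark}\label{gamegap}
The examples are games. For $A(x)=x-Tx$, give player $i$ the strongly convex cost obtained by integrating $A_i$ in the variable $x^i$. The operator $A$ is strongly monotone and Lipschitz, with $L/\mu\le(1+q)/(1-q)\le4\kappa^2$. If games are classified by $L/\mu$ instead of $q$, Corollary \ref{games} thus uses $\kappa=L/\mu$, while the examples give only $\kappa=\frac12\sqrt{L/\mu}$. We do not determine the exact exponent in terms of $L/\mu$.
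\end{remark}

\section{Concluding}
For the block equations of a contraction, the convex combination rule converges for every relaxation parameter in $(0,1]$. The furthest-point rule converges linearly below a threshold. Once $N$ and $\kappa$ exceed an absolute constant, this threshold is $N^{-\Theta(\kappa)}$ for $N\ge\kappa^2$ and $\kappa^{-\Theta(N)}$ for $\kappa\ge N^2$. In particular, it is not bounded below by the reciprocal of any polynomial in $N$ and $\kappa$.

These are worst-case statements, and we have not optimized the constants. Besides the gap in Remark \ref{gamegap}, two questions remain. When $N$ and $\kappa$ are comparable, the bounds in Corollary \ref{threshold} differ by a logarithmic factor. Also, our examples are nonlinear, and we do not know whether affine contractions have the same threshold.

\end{document}
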